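\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Outer Extension of a Near-Isometry in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outer bi-Lipschitz extension is a basic tool of nonlinear dimension reduction. It extends a map from a subset of Euclidean space to the whole space by adding coordinates to the target. Mahabadi, Makarychev, Makarychev and Razenshteyn showed that a map of distortion $D$ has an outer extension of distortion $3D$. For maps of distortion $1+\varepsilon$ on the real line they found the sharp bound $1+\Theta(1/\log^2(1/\varepsilon))$, and they left higher dimensions open. This paper proves that the same bound holds in every dimension, with an absolute constant. The proof also lowers $3D$ to less than $2D$, and it shows that extension to $k$ new points costs $1+O(\varepsilon^{1/(k+1)})$, with an exponent that is sharp for every $k$. Splitting an extension into a projection and a residual converts the geometric problem into a problem about two rational functions of one variable.
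\end{abstract}

\section{Introduction}
A map $f$ from a subset $A$ of $\R^n$ into $\R^m$ has distortion at most $D$ if, after rescaling,
\begin{equation}\label{eq:f}
\norm{a-b}\le \norm{f(a)-f(b)}\le D\norm{a-b},\qquad a,b\in A .
\end{equation}
Maps of this kind are the output of dimension reduction, and one often needs to evaluate them at points outside $A$. Kirszbraun's theorem \cite{Kir} extends any Lipschitz map between Euclidean spaces with the same Lipschitz constant. It thus keeps the upper bound in \eqref{eq:f}, but the lower bound is lost.

An \emph{outer extension} keeps a lower bound by taking values in a larger space $\R^{m'}\supset\R^m$. Extensions with added coordinates appear in \cite{AV,MM}, and were studied systematically by Mahabadi, Makarychev, Makarychev and Razenshteyn \cite{MMMR}, who proved that distortion $3D$ is always attainable. Extension to a single new point underlies the terminal embeddings of \cite{MMMR,NN}.

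In dimension reduction one usually has $D=1+\varepsilon$, and then a factor of $3$ destroys the accuracy of $f$. Two special cases were settled in \cite{MMMR}. Extension to one new point costs $1+\Theta(\sqrt{\varepsilon})$ in the worst case, and for $n=m=1$ extension to the whole line costs $1+\Theta(1/\log^2(1/\varepsilon))$. The general case was left open there. To our knowledge, no bound that tends to $1$ with $\varepsilon$, uniformly in the dimension, has been obtained since. Adding the points one at a time does not give one, because the resulting bound for $k$ points is of order $\varepsilon^{1/2^k}$.

This paper settles the general case. For $0<\varepsilon\le1$, every map of distortion $1+\varepsilon$ between subsets of Hilbert spaces has an outer extension to the whole space with distortion at most
\begin{equation}\label{eq:main}
\cosh\frac{\pi^2}{2\log(8/\varepsilon)}=1+O\Big(\frac1{\log^2(8/\varepsilon)}\Big).
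\end{equation}
This matches the order of the lower bound on the line. The same argument gives distortion below $2D$ for every $D$, and the exact exponent $1/(k+1)$ for $k$ new points. For maps from $\R^n$ to $\R^m$, a finite dimensional target suffices at an arbitrarily small extra cost.

One elementary step parallels an idea of Wang and Ramadge \cite{WR} from lasso screening. They use the orthogonal maps that fix a subspace pointwise to reduce a vector to its projection on that subspace and the length of its residual. Outer extension has the same symmetry, and the projection and the residual play separate roles in the dual problem. The projection yields two rational functions that nearly agree on $[0,\infty)$. The residual keeps their poles in $(-\infty,-1]$, so the comparison can be continued to negative arguments. The other tools also have a history. Duality for embedding and extension follows \cite{LLR,Ball}. The analytic dependence of energy on a ratio of conductances comes from the theory of composite materials \cite{Ber,GP}. Square waves are classical extremal functions in approximation theory \cite{Akh}, and random partitions were used for Lipschitz extension in \cite{LN}.

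\section{Core Problem}
Let $\cH$ and $\cN$ be real Hilbert spaces, let $A\subset X\subset\cH$ with $|A|\ge2$, and let $f\colon A\to\cN$ satisfy \eqref{eq:f} with $D>1$. An outer extension of $f$ to $X$ is a map
\[
F\colon X\to\cN\oplus\cK,\qquad F(a)=(f(a),0)\quad\text{for }a\in A,
\]
where $\cK$ is any Hilbert space. The \emph{stretch} of a pair $x\ne y$ is $\norm{F(x)-F(y)}/\norm{x-y}$. The distortion of $F$ is the supremum of its stretches divided by their infimum, and the problem is to make it small. Logarithms are natural.

It is enough to treat finite sets.

\begin{lemma}\label{lem:compact}
Suppose that for every $\Lambda'>\Lambda$ and every finite $X_0\subset X$ with $|X_0\cap A|\ge2$, the restriction of $f$ to $X_0\cap A$ has an outer extension to $X_0$ of distortion at most $\Lambda'$. Then $f$ has an outer extension to $X$ of distortion at most $\Lambda$.
\end{lemma}
\begin{proof}
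Fix $a_0\in A$ and translate so that $f(a_0)=0$. For $\Lambda'\le2\Lambda$, all stretches of the given extensions lie in $[1/(2\Lambda),2\Lambda D]$. By Tychonoff's theorem their distance functions have a pointwise cluster point $d$ as $X_0$ increases and $\Lambda'$ decreases to $\Lambda$. Any two of the ratios $d(x,y)/\norm{x-y}$ are within a factor $\Lambda$, and $d(a,b)=\norm{f(a)-f(b)}$ on $A$.

The kernel $\frac12(d(x,a_0)^2+d(y,a_0)^2-d(x,y)^2)$ is a limit of Gram kernels. It is therefore the Gram kernel of a map $F$ into a Hilbert space, and $F$ realizes $d$. On $A$ the maps $F$ and $f$ have the same Gram kernel. So we may identify the closed span of $F(A)$ with that of $f(A)$, and take $\cK$ to be the orthogonal complement of $F(A)$.
\end{proof}

\section{A Symmetry Group of the Extension Problem}
Following \cite{WR}, let $S_\cN$ be the group of orthogonal maps of $\cN\oplus\cK$ that fix every point of $\cN$. It sends an outer extension to an outer extension with the same stretches. Write $p=\widehat p+p^0$, where $\widehat p\in\cN$ is the projection of $p$ and $p^0\in\cK$ is its residual. The group leaves the projections in place and moves the residuals rigidly. The next lemma is the reduction of \cite{WR}, stated for a set of vectors.

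\begin{lemma}\label{lem:res}
Let the residuals of $Z\subset\cN\oplus\cK$ span a space of dimension at most $d$. Then there is a map $Z\to\cN\oplus\R^d$ that preserves all distances within $Z$ and all distances to points of $\cN$.
\end{lemma}
\begin{proof}
Take a linear isometry $T$ from that span into $\R^d$ and send $p$ to $(\widehat p,Tp^0)$.
\end{proof}

For example, let there be one new point $y$, and fix $r=\norm{F(y)}$. Then $F(y)$ reduces to $(t,\sqrt{r^2-\norm t^2})$ with $t\in\cN$. Prescribed bounds on the stretches confine $t$ to the intersection of a ball and half spaces, which is the region studied in \cite{WR}. With more new points the problem remains convex.

\begin{lemma}\label{lem:mix}
Let $F_1,\dots,F_J$ be outer extensions, and let $\theta_j\ge0$ sum to $1$. There is an outer extension $F$, whose target is isometric to the direct sum of their targets, such that
\[
\norm{F(x)-F(y)}^2=\sum_j\theta_j\norm{F_j(x)-F_j(y)}^2 .
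\]
\end{lemma}
\begin{proof}
Set $F=(\sqrt{\theta_j}F_j)_j$ and identify $\cN$ with its image under the isometry $p\mapsto(\sqrt{\theta_j}\,p)_j$.
\end{proof}

Now let $X$ be finite, and let $\iota\colon X\to\cH$ be the inclusion. For weights $w$ on the unordered pairs of distinct points of $X$, put
\[
E_w(F)=\sum_{\{x,y\}}w_{xy}\norm{F(x)-F(y)}^2 .
\]
Call a pair $(\alpha,\beta)$ of strictly positive weights a \emph{certificate} if
\begin{equation}\label{eq:cert}
E_\alpha(F)\ge E_\beta(F)\qquad\text{for every outer extension }F .
\end{equation}

\begin{lemma}\label{lem:dual}
Let $\Lambda\ge1$, and suppose every certificate satisfies $E_\beta(\iota)\le\Lambda^2E_\alpha(\iota)$. Then for each $\Lambda'>\Lambda$ there is an outer extension of distortion at most $\Lambda'$.
\end{lemma}
\begin{proof}
Suppose there is none. To an outer extension $F$ and a number $s\in\R$ attach the vector that has, for each pair, the two entries
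\[
\norm{F(x)-F(y)}^2-\Lambda'^2s\norm{x-y}^2,\qquad s\norm{x-y}^2-\norm{F(x)-F(y)}^2 .
\]
These vectors form a convex set by Lemma \ref{lem:mix}, and this set misses the open negative orthant. Separation gives weights $\alpha,\beta\ge0$, not both zero, with
\[
E_\alpha(F)-E_\beta(F)+s\big(E_\beta(\iota)-\Lambda'^2E_\alpha(\iota)\big)\ge0
\]
for all $F$ and $s$. Hence \eqref{eq:cert} holds and $E_\beta(\iota)=\Lambda'^2E_\alpha(\iota)>0$. Add the same small positive number to all entries of $\alpha$ and $\beta$. This preserves \eqref{eq:cert} and produces a certificate with $E_\beta(\iota)>\Lambda^2E_\alpha(\iota)$, a contradiction.
\end{proof}

\section{Elimination of the New Points}
Keep $X$ finite, let $Y=X\setminus A$ have $k$ points, and fix a certificate $(\alpha,\beta)$. Let $L_w$ be the Laplacian matrix of the weights $w$, so that $h^TL_wh=E_w(h)$ for $h\in\R^X$. Let $P_w$ be its $Y\times Y$ block. If $k=0$, all terms that involve $Y$ are absent.

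We first see what the residual contributes.

\begin{lemma}\label{lem:psd}
$P_\alpha\succeq P_\beta\succ0$. Hence $P(z)=P_\alpha+zP_\beta$ is positive definite for $z>-1$ and invertible for all complex $z\notin(-\infty,-1]$.
\end{lemma}
\begin{proof}
Let $h\in\R^X$ vanish on $A$, and let $\widehat F\colon X\to\cN$ be any extension of $f$. For each real $t$ the map $(\widehat F,th)$ is an outer extension. So \eqref{eq:cert} gives $E_{\alpha-\beta}(\widehat F)+t^2E_{\alpha-\beta}(h)\ge0$, and letting $t\to\infty$ gives $E_{\alpha-\beta}(h)\ge0$. If $h\neq0$, then $h$ is not constant and $E_\beta(h)>0$. The last claim follows because the eigenvalues of $P_\beta^{-1/2}P_\alpha P_\beta^{-1/2}$ are at least $1$.
\end{proof}

Next we optimize over the projection. Let $L(z)=L_\alpha+zL_\beta$, and form the Schur complement
\begin{equation}\label{eq:schur}
Q(z)=L(z)_{AA}-L(z)_{AY}P(z)^{-1}L(z)_{YA}.
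\end{equation}
For a map $g$ from $A$ to a Hilbert space, set $q_g(z)=\sum_{a,b\in A}Q(z)_{ab}\langle g(a),g(b)\rangle$. Completing the square gives
\begin{equation}\label{eq:min}
q_g(z)=\min\{E_\alpha(G)+zE_\beta(G)\colon G|_A=g\},\qquad z>-1 .
\end{equation}
We will use the two real rational functions $u=q_f$ and $v=q_{\iota|_A}$. By Lemma \ref{lem:psd} their finite poles lie in $(-\infty,-1]$.

\begin{lemma}\label{lem:compare}
For $z\ge0$ we have $0<v(z)\le u(z)\le D^2v(z)$.
\end{lemma}
\begin{proof}
This is the usual reduction of an electrical network to its terminals. The matrix $P(z)$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. The entries of $L(z)_{AY}$ are negative. By \eqref{eq:schur}, $c_{ab}=-Q(z)_{ab}\ge\alpha_{ab}>0$ for $a\ne b$. The rows of $Q(z)$ sum to zero because those of $L(z)$ do. Therefore
\[
q_g(z)=\sum_{\{a,b\}}c_{ab}\norm{g(a)-g(b)}^2 ,
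\]
and \eqref{eq:f} applies to each term.
\end{proof}

The certificate concerns $z=-1$, where the weights may be negative and this argument fails. To get there we use complex values of $z$.

\begin{lemma}\label{lem:pick}
Let $q$ be $u$ or $v$. All zeros and poles of $q$ are real and simple, $q$ is strictly increasing on $(-1,\infty)$, and for $z\ge0$,
\begin{equation}\label{eq:log}
\log\frac{q(z)}{q(0)}=\int_{\{t>0\colon q(-t)<0\}}W(z,t)\,dt,\qquad W(z,t)=\frac1t-\frac1{z+t}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Imag z>0$ and $g\in\R^A$. Extend $g$ to the complex vector $G$ for which $L(z)G$ vanishes on $Y$. Since $g$ is real,
\[
q_g(z)=\overline G^{\,T}L(z)G=E_\alpha(G)+zE_\beta(G).
\]
So $\Imag q_g(z)>0$ if $g$ is not constant, and $q_g=0$ otherwise. Summing over coordinates shows that $q$ maps the upper half plane into itself.

It follows that $q$ has no nonreal zeros. The local expansion of $q$ at a real point shows that its zeros and poles are simple and that $q'>0$ away from the poles. Zeros and poles therefore alternate. They are negative because $q$ is finite and positive on $[0,\infty)$. The largest of them is a zero, since $q$ is negative just to the right of a pole.

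Write the zeros as $-s_i$ and the poles as $-p_i$, with $s_1<p_1<s_2<\cdots$. Then $q(z)/q(0)=\prod_i(1+z/s_i)/\prod_i(1+z/p_i)$. Also $q(-t)<0$ exactly on the intervals $(s_i,p_i)$, the last of which may be unbounded. Now use $\int_s^\infty W(z,t)\,dt=\log(1+z/s)$.
\end{proof}

The strength of the certificate is controlled by the position of a zero of $v$.

\begin{lemma}\label{lem:zero}
The function $u$ is positive on $(-1,\infty)$. If $E_\beta(\iota)>E_\alpha(\iota)$, then $v(-\kappa)=0$ for some $\kappa$ with $0<\kappa\le E_\alpha(\iota)/E_\beta(\iota)<1$.
\end{lemma}
\begin{proof}
Let $G$ attain the minimum in \eqref{eq:min} for $g=f$. It is a nonconstant outer extension, so by \eqref{eq:cert},
\[
u(z)=E_\alpha(G)-E_\beta(G)+(1+z)E_\beta(G)>0 .
\]
Taking $G=\iota$ in \eqref{eq:min} gives $v(z)\le E_\alpha(\iota)+zE_\beta(\iota)$. So $v\le0$ at the point $-E_\alpha(\iota)/E_\beta(\iota)$, while $v(0)>0$.
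\end{proof}

\section{The Scalar Problem}
What remains involves neither the points nor the dimension. We must decide how close to the origin $v$ can vanish, given that $v/u$ varies little on $[0,\infty)$.

Write $\kappa=1/\cosh^2\omega$ with $\omega>0$. Call a measurable function $\eta\colon(\kappa,\infty)\to[-1,1]$ \emph{admissible} if $\eta=1$ on $(\kappa,1)$. Define
\begin{equation}\label{eq:lambda}
\Phi_\eta(z)=\int_\kappa^\infty\eta(t)W(z,t)\,dt,\qquad
\lambda(\omega)=\sum_{j=1,3,5,\dots}\frac{4}{j\sinh\big(j\pi^2/(2\omega)\big)} .
\end{equation}
We seek the least oscillation of $\Phi_\eta$ on $[0,\infty)$. Put
\[
t_j=\kappa\cosh^2(j\omega),\qquad z_j=\kappa\sinh^2(j\omega),\qquad j=0,1,2,\dots
\]
Then $t_0=\kappa$ and $t_1=1$. So the square wave $\eta_0$, equal to $(-1)^j$ on $(t_j,t_{j+1}]$, is admissible.

\begin{lemma}\label{lem:wave}
$\Phi_{\eta_0}(z_j)=\big(1-(-1)^j\big)\lambda(\omega)$ for all $j\geq0$. Moreover, $\cosh\omega<2e^{\lambda(\omega)}$.
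\end{lemma}
\begin{proof}
Substitute $z=\kappa\sinh^2x$ and $t=\kappa\cosh^2s$. Then $z+t=\kappa\cosh(s+x)\cosh(s-x)$, so
\[
W(z,t)\,dt=\big(2\tanh s-\tanh(s+x)-\tanh(s-x)\big)\,ds .
\]
In the variable $s$ the square wave is the odd function $\sgn\sin(\pi s/\omega)$. Hence
\[
\frac{d}{dx}\Phi_{\eta_0}(\kappa\sinh^2x)=\int_{-\infty}^{\infty}\sgn\sin(\pi s/\omega)\,\sech^2(s-x)\,ds .
\]
The square wave has Fourier series $\sum_{i\text{ odd}}\frac4{\pi i}\sin(i\pi s/\omega)$, whose partial sums are uniformly bounded. So we may integrate term by term, using $\int_{\R}\cos(\xi s)\sech^2s\,ds=\pi\xi/\sinh(\pi\xi/2)$. Integrating the result from $0$ to $x$ gives
\[
\Phi_{\eta_0}(\kappa\sinh^2x)=\sum_{i=1,3,5,\dots}\frac{4\big(1-\cos(i\pi x/\omega)\big)}{i\sinh\big(i\pi^2/(2\omega)\big)} .
\]
Setting $x=j\omega$ proves the first claim.

For the second, let $\gamma_j=\log(1+z_1/t_j)$, which decreases to $0$. Then
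\[
2\lambda(\omega)=\Phi_{\eta_0}(z_1)=\gamma_0-2\gamma_1+2\gamma_2-\cdots\ge\gamma_0-2\gamma_1 .
\]
Here $\gamma_0=2\log\cosh\omega$ and $\gamma_1=\log(1+\tanh^2\omega)<\log2$.
\end{proof}

No admissible function does better than the square wave.

\begin{proposition}\label{pro:extremal}
If $\eta$ is admissible and the values of $\Phi_\eta$ on $[0,\infty)$ lie in an interval of length $2M$, then $M\ge\lambda(\omega)$.
\end{proposition}
\begin{proof}
For $J\ge2$ consider the partial fraction expansion
\[
\Psi(t)=\frac1{t(1+t/z_1)}\prod_{j=2}^J\frac{1-t/t_j}{1+t/z_j}=\sum_{j=0}^J\frac{c_j}{t+z_j}.
\]
We have $c_0=1$. Since $z_j\le t_j$, we also have $|\Psi(t)|\le z_1/t^2$ for $t>0$, and so $\sum_jc_j=0$. At $t=-z_j$ the numerator is positive and exactly $j$ factors of the denominator are negative. Thus $c_j$ has sign $(-1)^j$. The hypothesis and Lemma \ref{lem:wave} now give
\[
\sum_jc_j\Phi_\eta(z_j)\ge-M\sum_j|c_j|,\qquad \sum_jc_j\Phi_{\eta_0}(z_j)=-\lambda(\omega)\sum_j|c_j| .
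\]
Subtracting, and using $\sum_jc_jW(z_j,t)=-\Psi(t)$, we obtain
\begin{equation}\label{eq:test}
\big(\lambda(\omega)-M\big)\sum_j|c_j|\le\int_\kappa^\infty(\eta_0-\eta)\Psi\,dt .
\end{equation}
The integrand vanishes on $(t_0,t_1)$. On $(t_j,t_{j+1})$ with $1\le j<J$, we have $(-1)^j(\eta_0-\eta)\ge0$ while $\Psi$ has sign $(-1)^{j-1}$. So the integrand is nonpositive there. The right side of \eqref{eq:test} is therefore at most $\int_{t_J}^\infty2z_1t^{-2}\,dt=2z_1/t_J$. As $\sum_j|c_j|\ge1$, this yields $\lambda(\omega)-M\le2z_1/t_J$. Let $J\to\infty$.
\end{proof}

The function $\lambda$ is continuous and strictly increasing. It tends to $0$ at $0$, and it is unbounded by Lemma \ref{lem:wave}. So for $D>1$ we may define
\[
\Lambda(D)=\cosh\big(\lambda^{-1}(\log D)\big).
\]
We can now state the main result.

\begin{theorem}\label{thm:main}
Every map of distortion at most $D$ from a subset of a Hilbert space $\cH$ into a Hilbert space has an outer extension to $\cH$ of distortion at most $\Lambda(D)$.
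\end{theorem}
\begin{proof}
By Lemmas \ref{lem:compact} and \ref{lem:dual}, it suffices to show that every certificate on a finite set satisfies $E_\beta(\iota)\le\Lambda(D)^2E_\alpha(\iota)$. We may assume $E_\beta(\iota)>E_\alpha(\iota)$. Take $\kappa=1/\cosh^2\omega$ from Lemma \ref{lem:zero}, and put
\[
\eta(t)=\mathbf 1_{\{v(-t)<0\}}-\mathbf 1_{\{u(-t)<0\}} .
\]
On $(-1,\infty)$ the function $u$ is positive, and $v$ is strictly increasing with its zero at $-\kappa$. Hence $\eta=0$ on $(0,\kappa)$ and $\eta=1$ on $(\kappa,1)$. So $\eta$ is admissible, and by \eqref{eq:log},
\[
\Phi_\eta(z)=\log\frac{v(z)}{u(z)}-\log\frac{v(0)}{u(0)},\qquad z\ge0 .
\]
By Lemma \ref{lem:compare} these values lie in an interval of length $2\log D$. Proposition \ref{pro:extremal} gives $\lambda(\omega)\le\log D$. Therefore $E_\beta(\iota)/E_\alpha(\iota)\le\cosh^2\omega\le\Lambda(D)^2$.
\end{proof}

The bounds announced in the introduction follow.

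\begin{corollary}\label{cor:bounds}
$\Lambda(D)<2D$ for all $D>1$. For $0<\varepsilon\le1$, the number $\Lambda(1+\varepsilon)$ is at most \eqref{eq:main}.
\end{corollary}
\begin{proof}
The first claim is the inequality in Lemma \ref{lem:wave}. If $\lambda(\omega)=\log(1+\varepsilon)$, then the first term of the series in \eqref{eq:lambda} gives $\varepsilon\ge8e^{-\pi^2/(2\omega)}$. That is, $\omega\le\pi^2/(2\log(8/\varepsilon))$.
\end{proof}

\section{Extension to $k$ Points}
With few new points, $u$ and $v$ have low degree, and this gives a stronger bound.

\begin{theorem}\label{thm:k}
Let $|X\setminus A|\le k$ and $\theta=(D^2-1)/(D^2+1)$. Then $f$ has an outer extension to $X$, with values in $\cN\oplus\R^k$, of distortion at most
\[
\frac{1+\theta^{1/(k+1)}}{1-\theta^{1/(k+1)}} .
\]
\end{theorem}
\begin{proof}
The claim on the target follows from Lemma \ref{lem:res}. As in Theorem \ref{thm:main}, it suffices to bound $\kappa^{-1/2}$ by the stated number, where $\kappa$ comes from Lemma \ref{lem:zero}.

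By \eqref{eq:schur}, both $u\det P$ and $v\det P$ are polynomials of degree at most $k+1$. So
\[
S(z)=1-\frac{2D^2}{D^2+1}\cdot\frac{v(z)}{u(z)}
\]
has $d\le k+1$ finite poles $-p_1,\dots,-p_d$, counted with multiplicity. Each is a zero of $u$ or a pole of $v$, so $p_i\ge1$ by Lemmas \ref{lem:psd}, \ref{lem:pick} and \ref{lem:zero}. Lemma \ref{lem:compare} gives $|S|\le\theta$ on $[0,\infty)$, and $S(-\kappa)=1$. The rational function
\[
\zeta\mapsto S(-\zeta^2)\prod_{i=1}^d\frac{\sqrt{p_i}-\zeta}{\sqrt{p_i}+\zeta}
\]
has no pole in the closed right half plane or at infinity. Its modulus is at most $\theta$ on the imaginary axis. The maximum principle at $\zeta=\sqrt\kappa$ gives
\[
\Big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\Big)^{k+1}\le\prod_{i=1}^d\frac{\sqrt{p_i}-\sqrt\kappa}{\sqrt{p_i}+\sqrt\kappa}\le\theta ,
\]
which rearranges to the required bound.
\end{proof}

For $D=1+\varepsilon\le2$ we have $\theta=\tanh(\log D)\le\varepsilon$. So the distortion is $1+O(\varepsilon^{1/(k+1)})$, where we use Corollary \ref{cor:bounds} if $\varepsilon^{1/(k+1)}>1/2$. The exponent cannot be improved. To see this we use a three point map that reverses a short segment, which is the obstruction behind the lower bound on the line in \cite{MMMR}.

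\begin{proposition}\label{pro:lower}
For $0<\varepsilon\le1$ and $k\ge1$ there are a map of distortion $1+\varepsilon$ on three points of $\R$, and $k$ further points, such that every outer extension to these points has distortion at least
\[
1+\frac{(\varepsilon/3)^{1/(k+1)}}{7(k+1)^2}.
\]
\end{proposition}
\begin{proof}
Let $\sigma=\varepsilon/(2+\varepsilon)\geq\varepsilon/3$, and send $0,\sigma,1$ to $0,-\sigma,1$. This map has distortion $1+\varepsilon$. Put $r=\sigma^{1/(k+1)}$ and add the points $r,\dots,r^k$. Let $F$ be an outer extension of distortion $1+\delta$, where we may assume $\delta\le1$. Its stretches lie in $[1/(1+\delta),1+\delta]$.

The vectors $F(1)$ and $F(r^{k+1})$ point in opposite directions. So for some $0\le i\le k$ the angle $\varphi$ between $F(r^i)$ and $F(r^{i+1})$ is at least $\pi/(k+1)$. Write their lengths as $pr^i$ and $qr^i$. Then $|p-q-(1-r)|\le2\delta$ and $pq\ge r/4$. Since $1-\cos\varphi\ge2\varphi^2/\pi^2$,
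\[
(1-r)^2+3\delta\ge(p-q)^2+2pq(1-\cos\varphi)\ge(1-r)^2-4\delta+\frac r{(k+1)^2}.
\]
Hence $7\delta\ge r/(k+1)^2$.
\end{proof}

The choice $k+1=\lceil\log(3/\varepsilon)\rceil$ recovers the lower bound of \cite{MMMR} and shows that \eqref{eq:main} has the optimal order. For large $D$, the factor $2$ in Corollary \ref{cor:bounds} cannot be replaced by a constant below $\pi/2$.

\begin{proposition}
For $D\ge3$, the map that sends $-1,1,D-1$ to $-1,1,0$ has distortion $D$. Each of its outer extensions to $\R$ has distortion at least $\frac\pi2(D-2)$.
\end{proposition}
\begin{proof}
The three stretches are $1$, $1/(D-2)$ and $1/D$. Let an extension have stretches in $[\ell,\ell']$ with $\ell>0$. The image of $[-1,1]$ is a curve of length at most $2\ell'$ that avoids the open ball of radius $\ell(D-2)$ about $0$. Nearest point projection onto the closed ball does not increase length, and it turns the curve into a spherical path between antipodal points. Thus $2\ell'\ge\pi\ell(D-2)$.
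\end{proof}

\section{A Finite Dimensional Target}
Let $\cH=\R^n$ and $\cN=\R^m$. The space $\cK$ in Theorem \ref{thm:main} may still be infinite dimensional. We remove this defect by a second use of the symmetry. Distances to $f(A)$ depend only on the projection and the length of the residual, so well separated regions can share their residual coordinates. We begin with a single cube.

\begin{lemma}\label{lem:local}
For each $n$ and $0<\tau<\ell\le1$ there is an integer $d$ with the following property. Let $F$ map $\R^n$ into a Hilbert space with stretches in $[\ell,1]$, and let $C$ be a cube of side $h$. Then there is a map $G$ from $C$ into a larger Hilbert space such that $G$ has stretches in $[\ell-\tau,1]$, $\norm{G-F}\le\tau h$ on $C$, and $G(C)$ spans at most $d$ dimensions.
\end{lemma}
\begin{proof}
At the cost of one dimension, assume $C=[0,1]^n$ and $F(0)=0$. We first allow $d$ to depend on $F$. Let $B$ be the ball of radius $\tau/2$ about $0$ in $\R^n$, with normalized Lebesgue measure. View the target of $F$ as the constant functions in the vector valued space $L^2(B)$, and set $G_0(x)=F(x+\cdot)$. Then $G_0$ has stretches in $[\ell,1]$ and $\norm{G_0-F}\le\tau/2$.

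The Lipschitz map $F$ has bounded weak partial derivatives, and translation is continuous in $L^2_{\rm loc}$. So $G_0$ is continuously differentiable. Its values on $C$, together with its derivatives there in unit directions, form a compact set. Choose an orthogonal projection $\Pi$ of finite rank that moves each point of this set by at most $\tau/2$. On $C$, the map $(I-\Pi)G_0$ has both norm and Lipschitz constant at most $\tau/2$. Hence $G=\Pi G_0$ is as required.

Suppose now that there is no uniform $d$, and let $F_i$ require at least $i$ dimensions. This requirement depends only on the Gram kernel of $F_i$. Fix a dense sequence $(x_j)$ in $\R^n$. By Gram--Schmidt we may assume that each $F_i$ maps into $\ell_2$, with $F_i(x_j)$ supported on the first $j$ coordinates. A subsequence converges at every $x_j$, and hence locally uniformly, to a map $F_\infty$ with stretches in $[\ell,1]$. The map $G$ built for $F_\infty$ with $\tau/2$ in place of $\tau$ then serves all late terms of the subsequence. This is a contradiction.
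\end{proof}

\begin{theorem}\label{thm:finite}
Let $A\subset\R^n$, let $f\colon A\to\R^m$ have distortion at most $D$, and let $\Lambda'>\Lambda(D)$. Then $f$ has an outer extension $\R^n\to\R^{m'}$ of distortion at most $\Lambda'$, where $m'/m$ is bounded in terms of $n$, $D$ and $\Lambda'$.
\end{theorem}
\begin{proof}
Take $F$ from Theorem \ref{thm:main}, and rescale $f$ and $F$ so that the stretches of $F$ lie in $[\ell,1]$, where $\ell=1/\Lambda(D)$. By continuity we may assume that $A$ is closed. Let $\rho(x)$ be the distance from $x$ to $A$. Fix $0<\delta<\ell/10$, and put
\[
b=1+1/\delta,\qquad J=\lceil(n+1)/\delta\rceil,\qquad \tau=\delta/(Jb^J).
\]
Call $x,y\notin A$ \emph{close} if $\delta\norm{x-y}\le\min(\rho(x),\rho(y))$. The \emph{level} of $x\notin A$ is $\lfloor\log_b\rho(x)\rfloor$. Since $\rho$ is $1$-Lipschitz, the levels of close points differ by at most $1$.

We first form cells. Fix $s,t\in\{0,\dots,J-1\}$, and discard the points whose level is $s$ modulo $J$. The other points outside $A$ fall into bands, with levels strictly between $i$ and $i+J$, where $i\equiv s\pmod J$. In such a band put $h=b^{i+J+1}$, so that close points are less than $h$ apart. Discard a point $x$ of the band if $\lfloor x_j/h\rfloor\equiv t\pmod J$ for some coordinate $j$. The discarded slabs leave cubes of side $(J-1)h$, and the part of the band in one such cube is a \emph{cell}. The construction has three properties.
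\begin{enumerate}
\item[(a)] Two retained points that are close lie in the same cell.
\item[(b)] If $x$ lies in a cell, the cube of that cell has side at most $Jb^J\rho(x)$.
\item[(c)] Each point is discarded for at most a fraction $(n+1)/J\le\delta$ of the pairs $(s,t)$.
\end{enumerate}

Next we define a map $F_{s,t}$ into $\R^{m+d}$, with $d$ from Lemma \ref{lem:local}. On $A$ it equals $f$. On each cell it is the map $G$ of Lemma \ref{lem:local} for the cube of that cell, followed by the map of Lemma \ref{lem:res}. Pairs within a cell have stretch in $[\ell-\delta,1]$. By (b), $\norm{G(x)-F(x)}\le\delta\rho(x)$ on the cell. Lemma \ref{lem:res} preserves distances to $\R^m$, so a retained point and a point of $A$ have stretch in $[\ell-\delta,1+\delta]$.

Let $x$ and $y$ lie in different cells. By (a), after exchanging them if necessary, there is $a\in A$ with $\norm{y-a}<\delta\norm{x-y}$. Apply the last estimate to $\{x,a\}$ and $\{y,a\}$. By the triangle inequality, the stretch of $\{x,y\}$ lies between
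\[
(\ell-\delta)(1-\delta)-(1+\delta)\delta\ge\ell-4\delta
\quad\text{and}\quad
(1+\delta)^2+(1+\delta)\delta\le1+4\delta .
\]
So all stretches of $F_{s,t}$ lie in $[\ell-4\delta,1+4\delta]$. Use Kirszbraun's theorem to extend $F_{s,t}$ to $\R^n$ with Lipschitz constant $1+4\delta$.

Finally, combine the $J^2$ maps $F_{s,t}$ with equal weights by Lemma \ref{lem:mix}. The result is an outer extension with $m'=J^2(m+d)$. By (c), its stretches lie in $[\sqrt{1-2\delta}\,(\ell-4\delta),\,1+4\delta]$. For small $\delta$, depending only on $D$ and $\Lambda'$, its distortion is at most $\Lambda'$.
\end{proof}

\section{Conclusion}
We have determined, up to a constant factor in the excess over $1$, the cost of extending a near-isometry with added coordinates. A map of distortion $1+\varepsilon$ extends to the whole space with distortion $1+O(1/\log^2(1/\varepsilon))$ in every dimension, so the real line is already a worst case up to that factor. For a fixed number $k$ of new points the excess has order $\varepsilon^{1/(k+1)}$. Both upper bounds come from separating projection and residual, which reduces a dual certificate to two rational functions. Two quantitative questions remain open. The best factor for large $D$ lies between $\pi/2$ and $2$, and we do not know its value. The bound on $m'$ in Theorem \ref{thm:finite} comes from a compactness argument and is not explicit.

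{\small
\begin{thebibliography}{99}
\bibitem{Kir} M. D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fund. Math.}, vol. 22, 1934.
\bibitem{AV} P. Alestalo and J. V\"ais\"al\"a, ``Uniform domains of higher order III,'' \emph{Ann. Acad. Sci. Fenn. Math.}, vol. 22, 1997.
\bibitem{MM} K. Makarychev and Y. Makarychev, ``A union of Euclidean metric spaces is Euclidean,'' \emph{Discrete Analysis}, 2016.
\bibitem{MMMR} S. Mahabadi, K. Makarychev, Y. Makarychev, and I. Razenshteyn, ``Nonlinear dimension reduction via outer bi-Lipschitz extensions,'' in \emph{Proc. STOC}, 2018.
\bibitem{NN} S. Narayanan and J. Nelson, ``Optimal terminal dimensionality reduction in Euclidean space,'' in \emph{Proc. STOC}, 2019.
\bibitem{WR} Y. Wang and P. J. Ramadge, ``The symmetry of a simple optimization problem in lasso screening,'' arXiv preprint, August 2016.
\bibitem{LLR} N. Linial, E. London, and Y. Rabinovich, ``The geometry of graphs and some of its algorithmic applications,'' \emph{Combinatorica}, vol. 15, 1995.
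\bibitem{Ball} K. Ball, ``Markov chains, Riesz transforms and Lipschitz maps,'' \emph{Geom. Funct. Anal.}, vol. 2, 1992.
\bibitem{Ber} D. J. Bergman, ``The dielectric constant of a composite material: a problem in classical physics,'' \emph{Phys. Rep.}, vol. 43, 1978.
\bibitem{GP} K. Golden and G. Papanicolaou, ``Bounds for effective parameters of heterogeneous media by analytic continuation,'' \emph{Comm. Math. Phys.}, vol. 90, 1983.
\bibitem{Akh} N. I. Akhiezer, \emph{Theory of Approximation}, Ungar, 1956.
\bibitem{LN} J. R. Lee and A. Naor, ``Extending Lipschitz functions via random metric partitions,'' \emph{Invent. Math.}, vol. 160, 2005.
\end{thebibliography}}

\end{document}
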